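# Necessary and Sufficient Conditions for Likelihood Ratio Sensitivity Analysis of Stopped Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood ratio gradient estimator rests on an interchange of derivative and expectation. We characterize when this interchange is valid. The setting is a non-explosive continuous-time Markov chain on a countable state space, whose rates depend on a scalar parameter through finitely many positive differentiable factors. The chain is observed up to an arbitrary stopping time $T$ that is finite at the nominal parameter value. We give three conditions that together are necessary and sufficient for the interchange to hold for all performance measures below a given envelope.

The conditions become explicit for a finite irreducible chain whose generator is twice differentiable and has nonzero derivative. The interchange then holds for all probabilities if and only if the score is integrable and $P\{T>t\}=o(t^{-1/2})$. It holds for all bounded reward rates accumulated up to $T$ if and only if $ET^{3/2}<\infty$ and the mean of $T$ is differentiable in the parameter. For rates that are affine in the parameter and nonnegative measures, we also bound the bias of the estimator, with the best possible constant.

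KEYWORDS: likelihood ratios, gradient estimators, stopping times, uniform integrability.

## 1 Introduction

This paper determines when the likelihood ratio gradient estimator is unbiased for a continuous-time Markov chain (CTMC) simulated up to a stopping time $T$. Our starting point is Theorem 1 of Nakayama, Goyal and Glynn [12]. That theorem treats indicator functions and accumulated rewards of finite irreducible chains. It assumes that the number of transitions up to $T$ has a moment generating function that is finite near the origin.

We allow countably many states, with rates that depend on the parameter through finitely many differentiable factors (assumptions A1–A3 below). The contributions are the following:

1. Theorem 1 gives a necessary and sufficient condition for the interchange to hold for all measures bounded by a given random envelope. The earlier conditions known to us are only sufficient. Exponential moments appear in [5] and [17] as well as in [12], and general domination conditions appear in [11]. The conditions of [6] require at least a second moment of the stopping time (see the discussion in [15]), and [4] invokes a bounded expected run length for terminal rewards. The Lyapunov criteria of Rhee and Glynn [15] impose no explicit moment. For a mean hitting time, however, they force a finite second moment when the one-step scores are bounded away from zero. Several of these papers allow general state spaces, which we do not consider.

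2. For analytic rates, Theorem 2 expresses the criterion through the tails of finitely many derivatives of the log-likelihood. For affine rates only the observed information matters, and its tail also bounds the bias for nonnegative measures.

3. Theorem 4 settles both classes of measures considered in [12]. It assumes bounded rates and a nondegeneracy condition, which hold for every finite irreducible chain whose generator has nonzero derivative. For probabilities, under slightly more smoothness than differentiability, the interchange is equivalent to uniform integrability of the stopped score. For accumulated rewards, it is equivalent to a finite moment of order $3/2$ together with differentiability of the mean of $T$.

4. Examples on two states show that the exponents $1/2$ and $3/2$ cannot be lowered. They also show that the estimator can be biased even though it has moments of all orders and $T$ is finite at every parameter value.

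Several ingredients are classical. The passage from setwise to norm convergence uses the Vitali–Hahn–Saks theorem [3], and the use of total mass to control a positive part is Scheffé's idea [16]. Weak-tail characterizations of uniformly integrable martingales are due to Azéma, Gundy and Yor [1] and Novikov [13]; see [7] for the general result. The equivalence of (b) and (c) in Theorem 4(i) is of that kind, and the constant $\sqrt{\pi/2}$ also occurs in Novikov's Tauberian theorem. Lemma 3 uses the good-$\lambda$ method of Burkholder and Gundy [2]. Theorem 3, which serves mainly as a tool, is in the tradition of $L^r$-differentiability of statistical models [8], [9].

Section 2 sets up the model, and Section 3 presents the general criterion. Section 4 specializes it and gives the examples. Section 5 lists open questions. The proofs of the theorems are in the Appendix.

## 2 Problem Setting

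### 2.1 Markovian Model

Let $\{Y_s:s\ge0\}$ be a CTMC on a countable set, started from a fixed state, with generator $Q(\theta)=\{q(\theta,x,y)\}$. The parameter $\theta$ ranges over an open interval containing the nominal value $\theta_0$. We write $P_\theta$ and $E_\theta$ for probability and expectation, and drop the subscript when $\theta=\theta_0$. Let $(\mathcal F_t)$ be the right-continuous natural filtration on the space of step paths. We assume the following.

**A1.** Each $Q(\theta)$ is conservative, with finite rates, and non-explosive. The set $\Gamma=\{(x,y):x\ne y,\ q(\theta,x,y)>0\}$ is the same for all $\theta$.

**A2.** $\Gamma$ is a disjoint union of classes $\Gamma_0,\dots,\Gamma_J$ such that
$$q(\theta_0+h,x,y)=(1+u_j(h))\,q(\theta_0,x,y),\qquad (x,y)\in\Gamma_j .$$
Here $u_0\equiv0$, and each $u_j$ is differentiable at $0$, with $a_j=u_j'(0)$.

**A3.** $T$ is a stopping time with $P\{T<\infty\}=1$.

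Assumption A2 holds for every finite chain with differentiable rates and fixed $\Gamma$, since each transition can form its own class. It also holds when $\theta$ multiplies one family of rates, such as the arrival rates of a queue. We allow $P_\theta\{T=\infty\}>0$ for $\theta\neq\theta_0$.

For $1\le j\le J$, let $N_j(t)$ count the transitions of class $j$ in $[0,t]$, and set
$$\Lambda_j(t)=\int_0^t\sum_{y:(Y_s,y)\in\Gamma_j}q(\theta_0,Y_s,y)\,ds,\qquad M_j=N_j-\Lambda_j .$$
Under $P$, the process $M_j$ is a local martingale with quadratic variation $N_j$. Put $N=\sum_{j\ge1}N_j$ and $M=\sum_{j\ge1}a_jM_j$.

The log-likelihood ratio up to time $t$ is
$$\ell_t(h)=\sum_{j=1}^J\big[N_j(t)\log(1+u_j(h))-u_j(h)\Lambda_j(t)\big].\tag{2.1}$$
For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $X\ge0$, the standard change of measure (see [10, Chapter III]) gives
$$E_{\theta_0+h}[X;\sigma<\infty]=E[Xe^{\ell_\sigma(h)};\sigma<\infty].\tag{2.2}$$

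On $\{T<\infty\}$ we define
$$\ell(h)=\ell_T(h),\qquad L(h)=e^{\ell(h)},\qquad D=\ell'(0)=M(T),\qquad R(h)=\ell(h)-hD .$$
The score $D$ is the quantity denoted by $L'(T,\theta_0,\theta_0)$ in [12].

### 2.2 Performance Measures

Let $Z$ be $\mathcal F_T$-measurable. We say that *the interchange holds for $Z$* if $E_\theta|Z|<\infty$ near $\theta_0$, $E|ZD|<\infty$, and
$$\frac{d}{d\theta}E_\theta Z\Big|_{\theta=\theta_0}=E[ZD].\tag{2.3}$$

An *envelope* is an $\mathcal F_T$-measurable $W$ with values in $[0,\infty]$ and $EW<\infty$. We call $W$ *regular* if the interchange holds for every $\mathcal F_T$-measurable $Z$ with $|Z|\le W$. Probabilities correspond to $W=1$, and accumulated rewards to $W=T$.

## 3 An Exact Criterion for the Interchange

Consider the following conditions on an envelope $W$.

**C1.** $E[W|D|]<\infty$.

**C2.** $E[W\,(1\wedge|R(h)|)]=o(h)$ as $h\to0$.

**C3.** The function $\theta\mapsto E_\theta W$ is finite near $\theta_0$ and differentiable at $\theta_0$.

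The first two involve expectations under the nominal measure only. The third concerns a single scalar function and says nothing about the value of its derivative. It is automatic for $W=1$.

**Theorem 1.** *Assume A1–A3, and let $W$ be an envelope. Each of the following is equivalent to the regularity of $W$.*

*(a) The interchange holds for $Z=W1_S$, for every $S\in\mathcal F_T$.*

*(b) $W$ is regular and $\sup_{|Z|\le W}\big|E_{\theta_0+h}Z-EZ-hE[ZD]\big|=o(h)$.*

*(c) C1, C2 and C3 hold.*

The uniformity in (b) lets the performance measure depend on $\theta$.

**Corollary 1.** *Assume A1–A3, and let $W$ be regular. Let $Z(\theta)$ be $\mathcal F_T$-measurable, with $|Z(\theta_0)|\le CW$ and $|Z(\theta)-Z(\theta_0)|\le C|\theta-\theta_0|W$ for some constant $C$. If $Z'(\theta_0)$ exists $P$-a.s., then*
$$\frac{d}{d\theta}E_\theta Z(\theta)\Big|_{\theta=\theta_0}=EZ'(\theta_0)+E[Z(\theta_0)D].\tag{3.1}$$

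### 3.1 Tail Conditions and Bias

Condition C2 is a tail condition on the curvature of the log-likelihood. The next result makes this precise.

**Theorem 2.** *Assume A1–A3, and let $W$ be an envelope.*

*(i) If the $u_j$ are real analytic near $0$, then C2 holds if and only if*
$$\lim_{\lambda\to\infty}\lambda\,E\big[W;\,|\ell^{(k)}(0)|>\lambda^k\big]=0\tag{3.2}$$
*for every $k\ge2$. It suffices to check at most $2J$ values of $k$, which depend only on $u_1,\dots,u_J$.*

*(ii) Suppose that $u_j(h)=a_jh$ for all $j$, and let $V=\sum_ja_j^2N_j(T)$. Then C2 holds if and only if $\sqrt n\,E[W;V>n]\to0$ as $n\to\infty$.*

*(iii) In the setting of (ii), let $Z\ge0$ be $\mathcal F_T$-measurable with $E[Z|D|]<\infty$. Suppose that $r(\theta)=E_\theta Z$ is finite near $\theta_0$ and differentiable at $\theta_0$. Then*
$$\big|r'(\theta_0)-E[ZD]\big|\le\sqrt{\frac\pi2}\;\limsup_{n\to\infty}\sqrt n\,E[Z;V>n].\tag{3.3}$$
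*The constant $\sqrt{\pi/2}$ cannot be lowered.*

The affine case includes sensitivities with respect to the component failure and repair rates in [12].

### 3.2 Moment Conditions

**Theorem 3.** *Assume A1–A3. Let $1<p\le\infty$ and $1/p+1/b=1$, and suppose that $EN(T)^{b/2}<\infty$.*

*(i) An envelope $W\in L^p(P)$ is regular if and only if C3 holds.*

*(ii) An envelope is regular if its $L^p(P_\theta)$ norms are bounded for $\theta$ near $\theta_0$.*

In particular, $EN(T)^{1/2}<\infty$, at $\theta_0$ alone, justifies the interchange for all bounded measures.

This result contains Theorem 1 of [12]. In the setting of that theorem, give each transition its own class. Then $N(T)$ has an exponential moment. So does $T$, because the holding rates are bounded below. For $t\le T$ we have $\ell_t(h)\le C|h|(N(T)+T)$. By (2.2) and the Schwarz inequality, $P_{\theta_0+h}\{T>t\}$ therefore decays exponentially, uniformly for small $h$. Theorem 3(ii), with $W=1+T$ and $p=2$, and Corollary 1 now give the conclusion of [12].

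## 4 Probabilities and Accumulated Rewards

### 4.1 Exact Conditions

The rate at which information about $\theta$ accumulates in state $x$ is
$$i(x)=\sum_{j=1}^Ja_j^2\sum_{y:(x,y)\in\Gamma_j}q(\theta_0,x,y).$$
We add one assumption.

**A4.** The total jump rates at $\theta_0$ are bounded by some $q^*<\infty$. There are a constant $c>0$ and a bounded function $g$ such that $i+Q(\theta_0)g\ge c$.

Every finite irreducible chain with $Q'(\theta_0)\ne0$ satisfies A4. Indeed, the stationary mean $c$ of $i$ is positive, and one can take for $g$ a solution of Poisson's equation $Q(\theta_0)g=c-i$. A chain with bounded rates and $\inf_x i(x)>0$ satisfies A4 with $g=0$.

**Theorem 4.** *Assume A1–A4.*

*(i) Suppose that $u_j(h)=a_jh+O(|h|^{1+\alpha})$ for all $j$ and some $\alpha>0$. The following are equivalent.*

- *(a) The interchange holds for $Z=1_S$, for every $S\in\mathcal F_T$.*
- *(b) The martingale $\{M(t\wedge T):t\ge0\}$ is uniformly integrable.*
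- *(c) $E|D|<\infty$ and $\sqrt t\,P\{T>t\}\to0$ as $t\to\infty$.*

*All three hold if $ET^{1/2}<\infty$, and this implication does not need the extra smoothness.*

*(ii) With no extra smoothness assumption, the following are equivalent.*

- *(a) Equation (3.1) holds, with all terms integrable, for $Z(\theta)=\int_0^Tf(\theta,Y_s)\,ds$ whenever $f$ and $\partial f/\partial\theta$ are bounded.*
- *(b) The interchange holds for $Z=T$.*
- *(c) $ET^{3/2}<\infty$, and $E_\theta T$ is finite near $\theta_0$ and differentiable at $\theta_0$.*
- *(d) $ET^{3/2}<\infty$ and $E_{\theta_0+h}[T;T>h^{-2}]=o(h)$.*

*All four hold if $E_\theta T^{3/2}$ is bounded near $\theta_0$.*

### 4.2 Three Simple Examples

Each example uses the two-state chain with both rates equal to $\theta$, and $\theta_0=1$. Then $N$ is a Poisson process of rate $\theta$, $M(t)=N(t)-t$, and $V=N(T)$. Assumption A4 holds with $i\equiv1$. We use Bernstein's inequality for a Poisson variable $X$ with mean $m$:
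$$P\{X-m\ge x\}\le\exp\{-x^2/(2m+2x)\},\qquad x\ge0.\tag{4.1}$$

#### 4.2.1 A Biased Estimator with Moments of All Orders

For $A\ge2$, let
$$\tau_1=\inf\{t:M(t)=-1\},\qquad\tau_2=\inf\{t:M(t)\ge A+t^{2/3}\},\qquad T=\tau_1\wedge\tau_2 .$$
The time $\tau_1$ is a.s. finite when $\theta\le1$, and $\tau_2$ is a.s. finite when $\theta>1$. Hence $T$ is a.s. finite for every $\theta$.

Put $x_n=A-1+n^{2/3}$, so that $x_n\ge(n+1)^{2/3}$. If $n\le\tau_2<n+1$, then $N(n+1)-(n+1)\ge x_n$ and $0\le D+1\le x_n+4$. If $\tau_2=\infty$, then $D=-1$. By (4.1), for each $k\ge1$,
$$E|D+1|^k\le\sum_{n\ge0}(x_n+4)^ke^{-\sqrt{x_n}/4}.$$
The right side is finite and tends to $0$ as $A\to\infty$.

Take $Z=1$. The true derivative is $0$. The estimator $D$ has moments of all orders, but its mean tends to $-1$ as $A\to\infty$. Thus, for large $A$, C1 and C3 hold for $W=1$ while C2 fails.

The time $\tau_1$ has the Borel distribution, $P\{\tau_1=n\}=e^{-n}n^{n-1}/n!$. Stirling's formula gives $\sqrt n\,P\{\tau_1>n\}\to\sqrt{2/\pi}$. Since $V\le\tau_1$, the right side of (3.3) is at most $1$, while the left side tends to $1$. The constant in (3.3) is therefore optimal.

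#### 4.2.2 Subexponential Moments at the Nominal Value Do Not Suffice

Let $\psi\ge1$ be nondecreasing, with $\log\psi(t)=o(t)$. Choose $\varepsilon_n\in(0,1]$ tending to $0$ so slowly that $n\varepsilon_n^2/4\ge\log\psi(n+1)+2\log n$ for large $n$. Let
$$T=\min\{n\ge1:N(n)<(1+\varepsilon_n)n\}.$$
By (4.1), $P\{T>n\}\le e^{-n\varepsilon_n^2/4}$, and so $E\psi(T)<\infty$.

For $\theta>1$, the variable $\inf_{n\ge1}[N(n)-N(1)-(1+\varepsilon_n)n]$ is a.s. finite by the strong law. It is independent of the unbounded variable $N(1)$. Hence $P_\theta\{T=\infty\}>0$ and $E_\theta T=\infty$. The second requirement in Theorem 4(ii)(c) thus cannot be replaced by any subexponential moment condition at $\theta_0$.

#### 4.2.3 The Exponents Are Optimal

Let $t_0$ be the first holding time, and let $T=e^{t_0/\gamma}$ with $\gamma\in\{1/2,3/2\}$. This is a stopping time because $T\ge t_0$. For $t\ge1$ we have $P_\theta\{T>t\}=t^{-\gamma\theta}$. Every moment of order less than $\gamma$ is therefore bounded near $\theta_0$. Nevertheless, by Theorem 4, the interchange fails for some indicator when $\gamma=1/2$, and for $Z=T$ when $\gamma=3/2$.

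## 5 Summary and Directions for Future Work

Under A1–A3, the interchange holds throughout an envelope exactly when C1–C3 hold. Under A4, and with slightly smoother rates in the case of probabilities, this gives exact conditions for both classes of measures in [12]. Three questions remain open:

1. whether there is a useful criterion for one fixed measure $Z$, for which the interchange may hold through cancellation even though $|Z|$ is not regular;

2. whether comparable exact conditions exist for derivatives of higher order;

3. how Theorems 2 and 4 extend to general state spaces with unbounded one-step scores.

## 6 Appendix

Throughout, $h$ is so small that $|u_j(h)|\le1/2$, and $K>0$ is a constant with $|u_j(h)|\le K|h|$ for all $j$. The letter $C$ denotes a finite deterministic constant whose value may change. Define
$$\nu(S)=E[W;S],\qquad\Delta(h)=L(h)-1-hD .$$
The measure $\nu$ is finite and is carried by $\{T<\infty\}$. On every path in that event, $R(h)/h\to0$ and $\Delta(h)/h\to0$.

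We use two standard results.

- **Vitali–Hahn–Saks** [3, Section III.7]. Suppose that $f_n\in L^1(\nu)$ and that $\int_Sf_n\,d\nu$ converges for every measurable $S$. Then $\sup_n\int_S|f_n|\,d\nu\to0$ as $\nu(S)\to0$.
- **Burkholder–Davis–Gundy** [14, Chapter IV]. For a local martingale $X$ with $X_0=0$ and for $b\ge1$, we have $E\sup_t|X_t|^b\le C_b\,E[X]_\infty^{b/2}$, where $[X]$ is the quadratic variation.

**Proof of Theorem 1.** Suppose that C1 holds and $E_{\theta_0+h}W<\infty$. By (2.2), every $Z$ with $|Z|\le W$ satisfies
$$E_{\theta_0+h}Z-EZ-hE[ZD]=E[Z\Delta(h)]+E_{\theta_0+h}[Z;T=\infty].\tag{6.1}$$
The supremum of the absolute value of (6.1) over these $Z$ is
$$\rho(h)=\int|\Delta(h)|\,d\nu+E_{\theta_0+h}[W;T=\infty].$$
Under C1, finiteness of $\rho(h)$ implies $E_{\theta_0+h}W<\infty$. Hence (b) is equivalent to C1 together with $\rho(h)=o(h)$. Clearly (b) implies regularity, and regularity implies (a).

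*(a) implies (b).* Taking $S$ to be the whole space gives C1 and the finiteness of $E_\theta W$ near $\theta_0$. Taking $S=\{T=\infty\}$ gives $E_{\theta_0+h}[W;T=\infty]=o(h)$.

Let $h_n\to0$, and put $f_n=\Delta(h_n)/h_n$. By (a) and (6.1), $\int_Sf_n\,d\nu\to0$ for every $S\in\mathcal F_T$ contained in $\{T<\infty\}$. Also $f_n\to0$ $\nu$-a.e. The theorems of Vitali–Hahn–Saks and Egorov then give $\int|f_n|\,d\nu\to0$. Thus $\rho(h)=o(h)$.

*(b) implies (c).* Conditions C1 and C3 follow by taking $Z=W$. For C2, we claim that
$$1\wedge|R(h)|\le4|\Delta(h)|+16\,(1\wedge h^2D^2).\tag{6.2}$$
This is immediate if $|\Delta(h)|>1/4$ or $|hD|>1/4$. Otherwise $x=L(h)-1=hD+\Delta(h)$ satisfies $|x|\le1/2$, so $|\log(1+x)-x|\le x^2$. Since $R(h)=\log(1+x)-x+\Delta(h)$, we obtain
$$|R(h)|\le x^2+|\Delta(h)|\le2h^2D^2+2|\Delta(h)|,$$
which proves (6.2).

The quantity $(1\wedge h^2D^2)/|h|$ is at most $|D|$ and tends to $0$ pointwise. Integrating (6.2) against $\nu$ and using dominated convergence gives C2.

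*(c) implies (b).* We have $L(h)\ge1+hD+R(h)$ and $L(h)\ge0$. The negative part of $\Delta(h)$ is therefore at most $|R(h)|$ and at most $1+|hD|$. It follows that
$$\Delta(h)^-\le1\wedge|R(h)|+|hD|\,1_{\{|R(h)|>1\}} .$$
By C1, C2 and dominated convergence,
$$\int\Delta(h)^-\,d\nu=o(h).\tag{6.3}$$

Now apply (6.1) with $Z=W$, and use $\Delta=|\Delta|-2\Delta^-$:
$$E_{\theta_0+h}W-EW-hE[WD]=\rho(h)-2\int\Delta(h)^-\,d\nu=\rho(h)+o(h).$$
By C3, the left side equals $\beta h+o(h)$ for some real $\beta$. Since $\rho(h)\ge0$ for both signs of $h$, we must have $\beta=0$. Hence $\rho(h)=o(h)$. ∎

**Proof of Corollary 1.** Let $X_h=[Z(\theta_0+h)-Z(\theta_0)]/h$, so that $|X_h|\le CW$. Then
$$\frac{E_{\theta_0+h}Z(\theta_0+h)-EZ(\theta_0)}h=\frac{E_{\theta_0+h}Z(\theta_0)-EZ(\theta_0)}h+E_{\theta_0+h}X_h .$$
The first term on the right tends to $E[Z(\theta_0)D]$. By (6.1),
$$|E_{\theta_0+h}X_h-EX_h|\le C\big(|h|E[W|D|]+\rho(h)\big)\to0.$$
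Finally, $EX_h\to EZ'(\theta_0)$ by dominated convergence. ∎

The following lemma converts C2 into tail conditions.

**Lemma 1.** *For $k>1$, let $\mathcal T_k$ be the class of random variables $\xi$ such that $\lambda\,\nu\{|\xi|>\lambda^k\}\to0$ as $\lambda\to\infty$. Then $\xi\in\mathcal T_k$ if and only if*
$$\int1\wedge|h|^k|\xi|\;d\nu=o(h).$$
*Moreover, $\mathcal T_k$ is a vector space, and $\mathcal T_k\subset\mathcal T_{k'}$ for $k\le k'$.*

**Proof.** The integral is at least $\nu\{|\xi|>|h|^{-k}\}$, which gives the "if" part. Conversely, suppose that $\chi(\lambda)=\lambda\,\nu\{|\xi|>\lambda^k\}$ tends to $0$. Then $\chi$ is bounded, and the integral equals
$$\int_0^1\nu\{|\xi|>v|h|^{-k}\}\,dv=|h|\int_0^1v^{-1/k}\chi(v^{1/k}/|h|)\,dv .$$
This is $o(h)$ by dominated convergence, because $k>1$. The vector space property follows from the subadditivity of $x\mapsto1\wedge x$ on $[0,\infty)$. The inclusion is immediate from the definition. ∎

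**Proof of Theorem 2.** (i) Let $\mathcal V$ be the span of the $2J$ functions $\log(1+u_j(h))-a_jh$ and $u_j(h)-a_jh$. These functions are analytic and vanish to order at least two at $0$. By (2.1), $R\in\mathcal V$ on every path. If $\mathcal V=\{0\}$, there is nothing to prove.

Otherwise, Gaussian elimination on Taylor coefficients gives integers $2\le k_1<\dots<k_m$, with $m\le2J$, and a basis $\varphi_1,\dots,\varphi_m$ of $\mathcal V$. The series of $\varphi_n$ begins with $h^{k_n}$ and contains no term $h^{k_l}$ with $l\ne n$. Consequently
$$R(h)=\sum_{n=1}^m\xi_n\varphi_n(h),\qquad\xi_n=\ell^{(k_n)}(0)/k_n!\,.$$
For small $h$, we have $|R(h)|\le2\sum_n|\xi_n||h|^{k_n}$. By Lemma 1, C2 holds if $\xi_n\in\mathcal T_{k_n}$ for all $n$. This is (3.2) for $k=k_1,\dots,k_m$.

For the converse, write
$$R(lh)=\sum_{n=1}^m\frac{\varphi_n(lh)}{h^{k_n}}\;\xi_nh^{k_n},\qquad l=1,\dots,m .$$
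As $h\to0$, the coefficient matrix of this system converges to $(l^{k_n})_{l,n}$. The limit is invertible, because by Descartes' rule of signs a nonzero polynomial with at most $m$ terms has at most $m-1$ positive roots. Hence, for small $h$,
$$|\xi_n||h|^{k_n}\le C\sum_{l=1}^m|R(lh)| .$$
By Lemma 1, C2 therefore implies $\xi_n\in\mathcal T_{k_n}$ for all $n$. For any $k\ge2$, the derivative $\ell^{(k)}(0)$ is a fixed linear combination of those $\xi_n$ with $k_n\le k$. It therefore belongs to $\mathcal T_k$, which is (3.2).

(ii) Here $\ell''(0)=-V$. For $k\ge2$,
$$|\ell^{(k)}(0)|=(k-1)!\,\Big|\sum_ja_j^kN_j(T)\Big|\le C_kV .$$
So (3.2) for $k=2$ implies it for all $k$, and the case $k=2$ is the stated condition.

(iii) Let $\kappa$ be the limit superior in (3.3), which we may assume finite. Fix $\varepsilon>0$, and put $\gamma=(1+\varepsilon)h^2/2$. For small $h$,
$$-\gamma V\le R(h)=\sum_jN_j(T)[\log(1+a_jh)-a_jh]\le0 .$$
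Since $L(h)\ge(1+hD)e^{R(h)}$, it follows that
$$\Delta(h)\ge-(1-e^{-\gamma V})-|hD|(1-e^{R(h)}).$$
By (6.1), the nonnegativity of $Z$, and dominated convergence,
$$r(\theta_0+h)-r(\theta_0)-hE[ZD]\ge-E[Z(1-e^{-\gamma V})]+o(h).$$

The function $n\mapsto\sqrt n\,E[Z;V>n]$ is bounded. The reverse Fatou lemma and $\int_0^\infty v^{-1/2}e^{-v}dv=\sqrt\pi$ give
$$E[Z(1-e^{-\gamma V})]=\int_0^\infty e^{-v}E[Z;V>v/\gamma]\,dv\le(\kappa+o(1))\sqrt{\pi\gamma}.$$
Divide the preceding inequality by $|h|$ and let $h\to0$ from each side. Letting $\varepsilon\downarrow0$ then proves (3.3). Optimality of the constant was shown in Section 4.2.1. ∎

For the remaining proofs, we rewrite (2.1) as
$$\ell_t(h)=\sum_ju_j(h)M_j(t)-\sum_j\big[u_j(h)-\log(1+u_j(h))\big]N_j(t).\tag{6.4}$$
Each bracket lies in $[0,K^2h^2]$. Hence
$$|R(h)|\le\sum_j|u_j(h)-a_jh|\,|M_j(T)|+K^2h^2N(T).\tag{6.5}$$
We also define
$$B_h=\{T=\infty\}\cup\{T<\infty,\ L(h)>2\}.$$

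**Lemma 2.** *Under the assumptions of Theorem 3, let $W\in L^p(P)$ be an envelope. Then:*

*(i) C1 and C2 hold;*

*(ii) $P_{\theta_0+h}(B_h)=o(|h|^b)$;*

*(iii) $W$ is regular if $E_{\theta_0+h}[W;B_h]=o(h)$.*

**Proof.** Let
$$G=N(T)^{1/2}+\sum_j\sup_{t\le T}|M_j(t)| .$$
The Burkholder–Davis–Gundy inequality gives $EG^b<\infty$. By Hölder's inequality, $G\in L^1(\nu)$. We have $|D|\le KG$, and (6.4) gives $\ell_t(h)\le K|h|G$ for $t\le T$.

(i) The bound on $D$ gives C1. By (6.5) and the inequality $1\wedge x^2\le|x|$, we have $1\wedge|R(h)|\le3K|h|G$. Since $R(h)/h\to0$ pointwise, C2 follows by dominated convergence.

(ii) Let $\sigma=\inf\{t:\ell_t(h)>\log2\}$. The jumps of $\ell_t(h)$ are at most $\log(3/2)$. So $\log2\le\ell_\sigma(h)\le\log3$ on $\{\sigma<\infty\}$. We have
$$B_h\subset\{\sigma\le T,\ \sigma<\infty\}\cup\{\sigma=T=\infty\}.$$
By (2.2), the second event has $P_{\theta_0+h}$-probability at most
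$$E[e^{\ell_t(h)};\sigma>t,\ T>t]\le2P\{T>t\}$$
for every $t$. That probability is therefore zero. Again by (2.2), the first event has $P_{\theta_0+h}$-probability at most
$$3P\{\sigma\le T\}\le3P\{K|h|G\ge\log2\}=o(|h|^b).$$

(iii) On $\{L(h)\le2\}$ we have $L(h)-1\le2\ell(h)^+$, and hence $\Delta(h)^+\le3K|h|G$. On $\{L(h)>2\}$ we have $\Delta(h)^+\le L(h)+|hD|$. Using (2.2),
$$\rho(h)\le\int\Delta(h)^-d\nu+\int_{\{L(h)\le2\}}\Delta(h)^+d\nu+|h|\int_{\{L(h)>2\}}|D|\,d\nu+E_{\theta_0+h}[W;B_h].$$
The first term is $o(h)$ by (6.3), which used only C1 and C2. The next two are $o(h)$ by dominated convergence, and the last is $o(h)$ by assumption. Thus Theorem 1(b) holds. ∎

**Proof of Theorem 3.** Part (i) follows from Lemma 2(i) and Theorem 1. For part (ii), Hölder's inequality and Lemma 2(ii) give
$$E_{\theta_0+h}[W;B_h]\le\|W\|_{L^p(P_{\theta_0+h})}\,P_{\theta_0+h}(B_h)^{1/b}=o(h).$$
Now apply Lemma 2(iii). ∎

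The last lemma supplies the necessity statements in Theorem 4.

**Lemma 3.** *Assume A1–A4, and suppose that $\{M(t\wedge T)\}$ is uniformly integrable. Then $\sqrt t\,P\{T>t\}\to0$. If in addition $E[T|D|]<\infty$, then $ET^{3/2}<\infty$.*

**Proof.** Under A4, $M$ is a martingale that is square integrable on bounded intervals. Its jumps have size at most $K$, and its predictable quadratic variation is $\int_0^ti(Y_s)\,ds$. By Dynkin's formula and A4, for fixed $t$ the process
$$(M(s)-M(t))^2+g(Y_s)-c(s-t),\qquad s\ge t,$$
is a submartingale.

Let $\delta=\sqrt c/8$, and define
$$\eta=2t\wedge\inf\{s\ge t:|M(s)|>\delta\sqrt t\},\qquad H=\Big\{\sup_{t\le s\le2t}|M(s)|\le\delta\sqrt t\Big\}.$$
Then $|M(\eta)-M(t)|\le2\delta\sqrt t+K$, and $\eta=2t$ on $H$. Optional stopping gives
$$P(H\mid\mathcal F_t)\le\frac{E[\eta-t\mid\mathcal F_t]}{t}\le\frac{(2\delta\sqrt t+K)^2+2\sup|g|}{ct}.$$
The right side tends to $1/16$, so it is at most $1/8$ for all $t$ beyond some deterministic $t_1>0$.

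On $\{T>2t\}\setminus H$, the process $1_{\{T>t\}}|M(s\wedge T)|$, $s\ge t$, exceeds $\delta\sqrt t$. This process is a uniformly integrable submartingale with limit $1_{\{T>t\}}|D|$. By Doob's maximal inequality, for $t\ge t_1$,
$$P\{T>2t\}\le\tfrac18P\{T>t\}+\frac{E[|D|;T>t]}{\delta\sqrt t}.$$
In terms of $F(t)=\sqrt t\,P\{T>t\}$, this gives
$$F(2t)\le\tfrac14F(t)+C\,E[|D|;T>t],\qquad t\ge t_1.\tag{6.6}$$

The function $F$ is bounded on $[0,2t_1]$, and $E|D|<\infty$. Iterating (6.6) shows that $F$ is bounded. Taking limits in (6.6) gives $\limsup F\le\frac14\limsup F$, so $F(t)\to0$.

For the second claim, integrate (6.6) over $[t_1,n]$, with $n\ge2t_1$:
$$\tfrac12\int_{2t_1}^{2n}F\le\tfrac14\int_{t_1}^{n}F+C\,E[T|D|].$$
Therefore $\int_{2t_1}^{2n}F\le\int_{t_1}^{2t_1}F+4C\,E[T|D|]$. Letting $n\to\infty$ shows that $ET^{3/2}=\frac32\int_0^\infty F$ is finite. ∎

**Proof of Theorem 4.** Under $P$, the count $N(t)$ is stochastically dominated by a Poisson variable with mean $q^*t$. By (4.1),
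$$P\{N(T)>n\}\le P\{T>n/(2q^*)\}+e^{-n/8}.\tag{6.7}$$
In particular, $ET^s<\infty$ implies $EN(T)^s<\infty$ for every $s>0$.

*Part (i).* Assume (a), and fix $t$. Apply Theorem 3 with $p=\infty$ and with $t\wedge T$ in place of $T$. For $S\in\mathcal F_{t\wedge T}$, it shows that the derivative of $P_\theta(S)$ at $\theta_0$ is $E[M(t\wedge T);S]$. By (a), the same derivative equals $E[D;S]$. Hence $M(t\wedge T)=E[D\mid\mathcal F_{t\wedge T}]$, which proves (b).

Statement (b) implies $E|D|<\infty$, and Lemma 3 then gives (c).

Assume (c), and take $W=1$. Conditions C1 and C3 hold. By (6.5),
$$|R(h)|\le C|h|^{1+\alpha}\sum_j|M_j(T)|+K^2h^2N(T).$$
By (6.7), $N(T)\in\mathcal T_2$. Next, $EM_j(T\wedge\lambda^2)^2\le q^*E[T\wedge\lambda^2]=O(\lambda)$. Chebyshev's inequality gives
$$P\{|M_j(T)|>\lambda^{1+\alpha}\}\le P\{T>\lambda^2\}+O(\lambda^{-1-2\alpha})=o(1/\lambda).$$
Thus $M_j(T)\in\mathcal T_{1+\alpha}$. Lemma 1 now gives C2, and Theorem 1 gives (a).

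Finally, if $ET^{1/2}<\infty$, then (a) follows from (6.7) and Theorem 3 with $p=\infty$. Neither this step nor the implications from (a) to (b) to (c) used the extra smoothness.

*Part (ii).* Taking $f=1$ shows that (a) implies (b).

Assume (b). Then $ET<\infty$, so $M(t\wedge T)$ is bounded in $L^2$ and hence uniformly integrable. Also $E[T|D|]<\infty$. Lemma 3 gives $ET^{3/2}<\infty$, and (c) follows.

Assume (c). By (6.7), Theorem 3(i) applies with $p=3/2$ and $b=3$, so $W=T$ is regular.

Assume (d). By (6.7) and Lemma 2(ii) with $b=3$,
$$E_{\theta_0+h}[T;B_h]\le h^{-2}P_{\theta_0+h}(B_h)+E_{\theta_0+h}[T;T>h^{-2}]=o(h).$$
By Lemma 2(iii), $W=T$ is again regular.

It remains to show that regularity of $W=T$ implies (a) and (d). Statement (a) follows from Corollary 1. It implies (b) and (c), so $ET^{3/2}<\infty$. Apply (6.1) to $Z=T1_{\{T>h^{-2}\}}$, and use $T\le|h|T^{3/2}$ on $\{T>h^{-2}\}$:
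$$E_{\theta_0+h}[T;T>h^{-2}]\le|h|\,E[T^{3/2};T>h^{-2}]+|h|\,E[T|D|;T>h^{-2}]+\rho(h)=o(h).$$
This is (d).

If $E_\theta T^{3/2}$ is bounded near $\theta_0$, then $W=T$ is regular by (6.7) and Theorem 3(ii). All four statements then hold. ∎
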